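# A short proof of lower semicontinuity for m-minimal solutions of parametric set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the $m$-minimal and weak $m$-minimal solution mappings of a parametric set optimization problem are lower semicontinuous. The constraint mapping is assumed to be continuous and compact-valued. The objective is assumed to be Hausdorff continuous with closed bounded values near the reference feasible set, and strictly $m$-quasiconnected with weakly compact values on that set. The proof minimizes one continuous function over a compact set. For finite-dimensional image spaces, the result contains the lower semicontinuity theorems of Yang, Li and Xu (2024). Those theorems omit weak compactness, and we show that they fail in every infinite-dimensional image space. Their upper semicontinuity and compactness theorems fail already on the real line; we prove them under an additional interiority condition.

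**Mathematics Subject Classification:** 90C31; 49J53

**Keywords:** Set optimization; Minkowski difference; Semicontinuity; Scalarization

## 1 Introduction

In set optimization, feasible points are compared through an order relation between their image sets. A basic question is whether the solutions survive a small perturbation of the constraints.

For vector problems, Tanino and Sawaragi [2] connected lower semicontinuity with the property that every feasible point is dominated by a minimal one. For set problems, Xu and Li [3] and Han and Huang [4] obtained semicontinuity by means of level mappings. Karaman et al. [5] introduced a partial order $\preceq^m$ on bounded sets through the Minkowski difference, and Preechasilp and Wangkeeree [6] studied the semicontinuity of the associated solution mappings. Ansari et al. [7] introduced strict quasiconnectedness for this order and used it to study the convergence of solution sets.

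The work closest to ours is that of Yang, Li and Xu [1]. For locally Lipschitz objectives, they state upper semicontinuity and compactness [1, Theorems 3.1 and 3.2] and lower semicontinuity [1, Theorems 3.3 and 3.4] of the solution mappings. Their lower semicontinuity proof requires closedness and upper semicontinuity of a level mapping, together with an existence theorem derived from [8]. Meng [9] also uses a level mapping, for a variant of the order.

We set out to simplify these proofs. However, **none of the four theorems is true in the generality in which it is printed**, so a proof at that strength is impossible. We prove the following instead.

- Theorems 3.3 and 3.4 of [1] hold when the objective has weakly compact values on the reference feasible set. This is automatic in a finite-dimensional image space. Our main result, Theorem 3.2, proves both at once, with Hausdorff continuity in place of Lipschitz continuity.
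- Without this assumption, both fail in every infinite-dimensional image space, for every admissible ordering cone (Example 3.2).
- Theorems 3.1 and 3.2 of [1] fail for interval-valued objectives on $\mathbb R$ (Example 3.1). They hold under an added interiority condition (Theorem 3.1).

The main proof uses no level mapping, no existence theorem for set optimization and no form of Zorn's lemma. It replaces the order by a continuous function $\rho$ that satisfies the triangle inequality. This function is a one-sided Hausdorff distance under translation (cf. [10]), with translations restricted to the cone. Hausdorff-type scalarizations of other set relations appear in Ha [11]. We then add up countably many monotone functions to obtain a strictly monotone one, a device from utility theory (see Levin [12] and Minguzzi [13]). The localization step is the one familiar from Berge's maximum theorem [14].

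Section 2 contains the definitions and the properties of $\rho$. Section 3 treats upper and then lower semicontinuity. The main proof depends only on Lemmas 2.1 and 2.2.

## 2 Preliminaries

Let $X$, $\Lambda$ and $Y\ne\{0\}$ be real normed spaces, and let $\mathbb B$ be the closed unit ball of $Y$. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. For nonempty $A,B\subseteq Y$, the relations of [5] can be written as

$$A\preceq^m B\iff B-k\subseteq A\ \text{ for some }k\in K,$$

$$A\ll^m B\iff B-k\subseteq A\ \text{ for some }k\in\operatorname{int}K.$$

Let $S:\Lambda\to2^X$ and $F:X\to2^Y$ have nonempty values. As in [1], the values of $F$ are assumed to be **bounded** throughout. We consider

$$\text{(PSOP)}\qquad \min F(x)\quad\text{s.t.}\quad x\in S(\lambda).$$

**Definition 2.1** [5] A point $x\in S(\lambda)$ is

(i) *$m$-minimal*, written $x\in E_m(\lambda)$, if $y\in S(\lambda)$ and $F(y)\preceq^mF(x)$ imply $F(y)=F(x)$;

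(ii) *weak $m$-minimal*, written $x\in W_m(\lambda)$, if no $y\in S(\lambda)$ satisfies $F(y)\ll^mF(x)$.

If $B$ is nonempty and bounded and $r\ge 0$, then

$$B+w\subseteq B+r\mathbb B\quad\Longrightarrow\quad\|w\|\le r.\tag{1}$$

Indeed, iteration gives $B+jw\subseteq B+jr\mathbb B$, so $j\|w\|\le\operatorname{diam}B+jr$ for all $j\geq1$. Since $0\notin\operatorname{int}K$, (1) rules out $B\ll^mB$. Hence $E_m(\lambda)\subseteq W_m(\lambda)$.

**Definition 2.2** [7] $F$ is *strictly $m$-quasiconnected* on an arcwise connected set $T\subseteq X$ if the following holds. Whenever $x,y\in T$ are distinct and a nonempty proper set $A\subseteq Y$ satisfies $F(x)\preceq^mA$ and $F(y)\preceq^mA$, there is a continuous path $\varphi:[0,1]\to T$ from $x$ to $y$ with $F(\varphi(t))\ll^mA$ for all $t\in(0,1)$.

**Definition 2.3** A mapping $G:\Lambda\to2^X$ is *u.s.c.* at $\lambda_0$ if every open set containing $G(\lambda_0)$ contains $G(\lambda)$ for all $\lambda$ near $\lambda_0$. It is *l.s.c.* at $\lambda_0$ if every open set meeting $G(\lambda_0)$ meets $G(\lambda)$ for all $\lambda$ near $\lambda_0$. It is *continuous* at $\lambda_0$ if it is both.

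We write $H$ for the Hausdorff distance, and call $F$ *Hausdorff continuous* if it is continuous with respect to $H$. A locally Lipschitz mapping, for which $F(x_1)\subseteq F(x_2)+L\|x_1-x_2\|\mathbb B$ holds locally, is Hausdorff continuous.

*Remark 2.1* The proofs in [1] apply the Lipschitz and value assumptions at points of $S(\lambda)$ close to $S(\lambda_0)$. We therefore read those assumptions as holding on a neighborhood of $S(\lambda_0)$. Some such reading is necessary: for $K=\mathbb R_+$, $S(\lambda)=[0,|\lambda|]$, $F(0)=\{0\}$ and $F(x)=\{-1/x\}$ for $x\neq0$, we have $E_m(0)=\{0\}$ but $W_m(\lambda)=\emptyset$ for $\lambda\ne0$. Examples 3.1 and 3.2 satisfy the Lipschitz and value assumptions on all of $X$, so they do not depend on this reading.

For nonempty bounded $A,B\subseteq Y$, define

$$\rho(A,B)=\inf\{r\ge0:\ B-k\subseteq A+r\mathbb B\ \text{ for some }k\in K\}.$$

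**Lemma 2.1** *Let $A,B,C\subseteq Y$ be nonempty and bounded.*

*(i) $\rho(A,C)\le\rho(A,B)+\rho(B,C)$ and $\rho\le H$. Consequently, $\rho$ is jointly continuous with respect to $H$.*

*(ii) If $A\preceq^mB$, then $\rho(A,B)=0$. The converse holds if $A$ is weakly compact.*

*(iii) If $A\preceq^mB$, $\rho(B,A)=0$ and $B$ is closed, then $A=B$.*

*Proof* (i) The inclusions $B-k\subseteq A+r\mathbb B$ and $C-k'\subseteq B+r'\mathbb B$ give $C-(k+k')\subseteq A+(r+r')\mathbb B$. Taking $k=0$ in the definition gives $\rho\le H$. Together these yield $|\rho(A,B)-\rho(A',B')|\le H(A,A')+H(B,B')$.

(ii) The first claim is immediate. For the converse, take $k_n\in K$ and $r_n\to0$ with $B-k_n\subseteq A+r_n\mathbb B$. For each $b\in B$, choose $a_n(b)\in A$ with $\|b-k_n-a_n(b)\|\le r_n$. Using one fixed $b$ and the weak compactness of $A$, we see that $(k_n)$ has a weak cluster point $k$. It lies in $K$, since $K$ is closed and convex. For every $b\in B$, the point $b-k$ is then a weak cluster point of $(a_n(b))$, and so lies in $A$.

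(iii) Take $k,k_n\in K$ and $r_n\to0$ with $B-k\subseteq A$ and $A-k_n\subseteq B+r_n\mathbb B$. By (1), $\|k+k_n\|\le r_n$. Thus $-k=\lim k_n\in K$, so $k=0$ and $\|k_n\|\le r_n$. It follows that $B\subseteq A\subseteq B+2r_n\mathbb B$ for all $n$. Since $B$ is closed, $A=B$. □

The next observation is known (cf. [1, Lemmas 2.3 and 2.7], which are attributed there to [7]). We include its proof.

**Lemma 2.2** *Let $F$ be strictly $m$-quasiconnected on $S(\lambda_0)$, and let $x_0\in W_m(\lambda_0)$. If $y\in S(\lambda_0)$ and $F(y)\preceq^mF(x_0)$, then $y=x_0$. In particular, $E_m(\lambda_0)=W_m(\lambda_0)$.*

*Proof* If $y\neq x_0$, Definition 2.2 with $A=F(x_0)$ gives $F(\varphi(1/2))\ll^mF(x_0)$. This contradicts $x_0\in W_m(\lambda_0)$. □

The following cancellation law is needed only for Theorem 3.1.

**Lemma 2.3** (Rådström [15]) *Let $A,B,C\subseteq Y$, with $B$ closed and convex and $C$ nonempty and bounded. If $A+C\subseteq B+C$, then $A\subseteq B$.*

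## 3 Semicontinuity of the solution mappings of (PSOP)

We begin with upper semicontinuity. Theorem 3.1 of [1] asserts that $W_m$ is u.s.c. at $\lambda_0$ and that $W_m(\lambda_0)$ is compact. Its hypotheses are that $S$ is continuous at $\lambda_0$, $S(\lambda_0)$ is compact, and $F$ is locally Lipschitz and weak locally $-K$-Lipschitz with compact convex values. The weak Lipschitz condition requires, locally, that $F(x_1)$ meet $z+L\|x_1-x_2\|\mathbb B-K$ for each $z\in F(x_2)$. It follows from the Lipschitz condition because $0\in K$. Theorem 3.2 of [1] asserts the same conclusions for $E_m$ when $F$ is also strictly $m$-quasiconnected on $S(\lambda_0)$.

The following example refutes both. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

*Example 3.1* Let $X=Y=\Lambda=\mathbb R$, $K=\mathbb R_+$, and

$$S(\lambda)=[-1,|\lambda|],\qquad F(x)=[x,\ x+1+x_+].$$

Then $S$ is continuous and compact-valued, and $F$ is Lipschitz with compact convex values. For nonempty $A\subseteq\mathbb R$,

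$$F(x)\preceq^mA\iff x\le\inf A\ \text{ and }\ \operatorname{diam}A\le1+x_+ .$$

The same description holds for $\ll^m$, with $x<\inf A$.

Suppose that $x<z<y$, $F(x)\preceq^mA$ and $F(y)\preceq^mA$. Then $z<\inf A$ and $\operatorname{diam}A\le1+z_+$, so $F(z)\ll^mA$. Thus $F$ is strictly $m$-quasiconnected on every interval, and all the hypotheses above hold at every $\lambda_0$.

For $y\neq x$, each of $F(y)\preceq^mF(x)$ and $F(y)\ll^mF(x)$ is equivalent to $y<x\le0$. Therefore

$$E_m(\lambda)=W_m(\lambda)=\{-1\}\cup(0,|\lambda|].$$

This mapping is not u.s.c. at $\lambda_0=0$, and its value at $\lambda_0=1$ is not compact.

The conclusions can be recovered if every non-solution is dominated with room to spare.

**Theorem 3.1** *Let $\lambda_0\in\Lambda$, and assume the following.*

*(i) $S$ is continuous at $\lambda_0$ and $S(\lambda_0)$ is compact.*

*(ii) $F$ is Hausdorff continuous with closed convex values on an open set $V\supseteq S(\lambda_0)$.*

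*(iii) For each $x\in S(\lambda_0)\setminus W_m(\lambda_0)$, there are $y\in S(\lambda_0)$, $k\in\operatorname{int}K$ and $\varepsilon>0$ with $F(x)-k+2\varepsilon\mathbb B\subseteq F(y)$.*

*Then $W_m$ is u.s.c. at $\lambda_0$ and $W_m(\lambda_0)$ is compact. If $F$ is also strictly $m$-quasiconnected on $S(\lambda_0)$, the same holds for $E_m$.*

*Proof* Let $x,y,k,\varepsilon$ be as in (iii). By (ii), there are open neighborhoods $N_x$ of $x$ and $N'_x$ of $y$ in $V$ such that, for $x'\in N_x$ and $y'\in N'_x$,

$$F(x')-k+\varepsilon\mathbb B\subseteq F(x)-k+2\varepsilon\mathbb B\subseteq F(y)\subseteq F(y')+\varepsilon\mathbb B.$$

Lemma 2.3 gives $F(y')\ll^mF(x')$. Since $S(\lambda)$ meets $N'_x$ for all $\lambda$ near $\lambda_0$, we have $N_x\cap W_m(\lambda)=\emptyset$ for such $\lambda$. Taking $\lambda=\lambda_0$ shows that $W_m(\lambda_0)$ is closed in $S(\lambda_0)$, hence compact.

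Let $U\supseteq W_m(\lambda_0)$ be open, and cover the compact set $S(\lambda_0)\setminus U$ by finitely many sets $N_{x_i}$. For $\lambda$ near $\lambda_0$, the set $S(\lambda)$ lies in $U\cup\bigcup_iN_{x_i}$, while $W_m(\lambda)$ misses every $N_{x_i}$. Hence $W_m(\lambda)\subseteq U$.

The last assertion follows from $E_m(\lambda)\subseteq W_m(\lambda)$ and Lemma 2.2. □

We now come to the main result.

**Theorem 3.2** *Let $\lambda_0\in\Lambda$, and assume the following.*

*(i) $S$ is compact-valued and continuous at $\lambda_0$.*

*(ii) $F$ is Hausdorff continuous with closed values on an open set $V\supseteq S(\lambda_0)$.*

*(iii) $F$ is strictly $m$-quasiconnected on $S(\lambda_0)$.*

*(iv) $F(x)$ is weakly compact for every $x\in S(\lambda_0)$.*

*Then $E_m$ and $W_m$ are l.s.c. at $\lambda_0$.*

*Proof* Let $x_0\in W_m(\lambda_0)$, and let $U\subseteq V$ be an open neighborhood of $x_0$. Since $E_m\subseteq W_m$, both claims follow once we show that $E_m(\lambda)$ meets $U$ for all $\lambda$ near $\lambda_0$.

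Put $d(x,y)=\rho(F(x),F(y))$, a continuous function on $V\times V$. By (iv) and Lemmas 2.1(ii) and 2.2, the only zero of $d(\cdot,x_0)$ in $S(\lambda_0)$ is $x_0$. Choose $\eta>0$ such that $d(\cdot,x_0)>\eta$ on the compact set $S(\lambda_0)\setminus U$. For $\lambda$ near $\lambda_0$, (i) shows that $S(\lambda)$ lies in the open set $U\cup\{x\in V:d(x,x_0)>\eta\}$ and meets the open set $\{x\in V:d(x,x_0)<\eta\}$. For such $\lambda$,

$$M=\{x\in S(\lambda):d(x,x_0)\le\eta\}$$

is a nonempty compact subset of $U$.

Let $(u_j)$ be a dense sequence in $M$. Since $d$ is bounded on $M\times M$, the function

$$\psi(x)=\sum_{j\ge1}2^{-j}d(x,u_j)$$

is continuous on $M$. Let $\bar x$ minimize it over $M$.

Suppose that $y\in S(\lambda)$ and $F(y)\preceq^mF(\bar x)$. Then $d(y,\bar x)=0$, and the triangle inequality gives

$$d(y,u)\le d(\bar x,u)\qquad\text{for all }u\in V.\tag{2}$$

Taking $u=x_0$ shows that $y\in M$, so $\psi(y)\ge\psi(\bar x)$. This forces equality in (2) at every $u_j$, and by continuity at every $u\in M$. Taking $u=y$ gives $d(\bar x,y)=0$, so $F(y)=F(\bar x)$ by Lemma 2.1(iii). Thus $\bar x\in E_m(\lambda)\cap U$. □

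Theorems 3.3 and 3.4 of [1] assert the conclusions of Theorem 3.2 for locally Lipschitz $F$, without (iv). The next example shows that (iv) cannot be omitted.

*Example 3.2* Let $Y$ be any infinite-dimensional normed space, and let $K$ be any cone as in Section 2. Choose $e$ with $e+3\mathbb B\subseteq\operatorname{int}K$. By Riesz's lemma, choose unit vectors $v,p_1,q_1,p_2,q_2,\dots$, each at distance at least $1/2$ from the span of its predecessors. Let $(r_n)$ enumerate $\mathbb Q\cap[0,1]$, and put

$$p_n'=p_n+r_nv+\frac{q_n}{n},\qquad D=\{p_n,\ p_n':n\ge1\}\subseteq3\mathbb B.$$

The vectors $v,p_1,p_1',p_2,p_2',\dots$ are linearly independent. The sequence $(p_n)$ has no convergent subsequence, whereas $(p_n'-p_n)$ lies in a compact set. So $D$ has no accumulation point and is closed.

Let $X=\Lambda=\mathbb R$, $\lambda_0=0$ and $S(\lambda)=[-1,1+|\lambda|]$. Define

$$F(t)=\begin{cases}|t|\,\{e,\ e+v\},&t\le0,\\ t\,(D-e),&0<t\le1,\\ \operatorname{cl}\big(D-e+(t-1)\mathbb B\big),&t>1.\end{cases}$$

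The values of $F$ are closed and bounded. For $t\le1$, the points of $F(t)$ are the points

$$\gamma(t)=-te+t_+w+t_-c,\qquad w\in D,\ c\in\{0,v\}.$$

For fixed $w,c$ and $s<t\le1$, we have $\gamma(s)-\gamma(t)\in(t-s)(e+3\mathbb B)$. It follows that $F$ is Lipschitz on $\mathbb R$ and that

$$F(s)\subseteq F(t)+\operatorname{int}K\qquad(s<t\le1).\tag{3}$$

The difference set $F(t)-F(t)$ equals $|t|\{0,v,-v\}$ for $t\le0$, and $t(D-D)$ for $0<t\le1$. Linear independence therefore gives

$$\big(F(s)-F(s)\big)\cap\big(F(u)-F(u)\big)=\{0\}\qquad(s<u\le1).\tag{4}$$

Suppose that $-1\le s<u\le1$, $F(s)\preceq^mA$ and $F(u)\preceq^mA$. Then $A-A$ lies in both difference sets, so $A=\{a\}$ by (4). By (3), $a\in F(s)+K\subseteq F(t)+\operatorname{int}K$ for $s<t<u$, that is, $F(t)\ll^mA$. Thus $F$ is strictly $m$-quasiconnected on $S(0)$, and all the hypotheses of [1, Theorems 3.3 and 3.4] hold.

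Since $F(-1)$ has two points, (4) also shows that $F(t)\not\preceq^mF(-1)$ for $-1<t\le1$. Hence $-1\in E_m(0)$.

Now let $\lambda\ne0$ and $t\in[-1,0]$. Choose $n$ with $\big|r_n-|t|\big|+1/n\le|\lambda|$, and put $k=|t|e+(e-p_n)\in\operatorname{int}K$. Then

$$F(t)-k=\{p_n,\ p_n+|t|v\}-e\subseteq D-e+|\lambda|\mathbb B\subseteq F(1+|\lambda|),$$

so $t\notin W_m(\lambda)$. Therefore $E_m(\lambda)\subseteq W_m(\lambda)\subseteq(0,\infty)$ for every $\lambda\ne0$, and neither mapping is l.s.c. at $0$.

**Corollary 3.1** *Fix $Y$ and $K$. Theorems 3.3 and 3.4 of [1], read as in Remark 2.1, hold for all choices of the remaining data if and only if $\dim Y<\infty$.*

*Proof* If $\dim Y<\infty$, closed bounded sets are compact, so Theorem 3.2 applies. Otherwise, Example 3.2 is a counterexample to both. □

*Remark 3.1* In infinite dimensions, condition (iv) of Theorem 3.2 holds if the values of $F$ on $S(\lambda_0)$ are compact. It also holds if they are closed and convex and $Y$ is reflexive. No compactness is required of the values of $F$ outside $S(\lambda_0)$.

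*Remark 3.2* The examples locate the gaps in [1]. In the proof of [1, Proposition 2.2], $\epsilon$ depends on $r$ but is kept fixed as $r\to0$. In Example 3.1, $F(-1)\ll^mF(0)$ holds, while $F(-1)\ll^mF(1/n)$ fails for every $n$. In the proof of [1, Proposition 2.1], $\epsilon$ depends on $k$ but is then used with the varying vectors $k_n$. In Example 3.2, $F(1+1/n)\preceq^mF(-1)$ holds for every $n$, while $F(1)\preceq^mF(-1)$ fails.
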